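\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dens}{\underline{d}}

\begin{document}
\title{Efficient Universal Deterministic Identification Codes for Stationary Fading Channels}
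\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic identification over real fading channels with Gaussian noise and a power constraint, where a code of rate $R$ has $n^{Rn}$ codewords. Vorobyev, Deppe, and Boche achieved rate $1/4$ with polynomial-time encoding for slow and fast fading known to the receiver. We construct codes of rates up to $1/2$ that are encoded and verified in deterministic time $n^{1+o(1)}$. They use no knowledge of the fading coefficients, of their distribution, or of the noise level. With these codes we determine the capacity for every stationary fading process with a finite second moment, without any ergodicity or mixing assumption. Both with and without side information it equals $(1-\beta)/2$, where $\beta$ is the supremum of the lower densities of fixed sets of times on which all fading coefficients vanish with positive probability. Our code of rate $R$ is reliable on every channel of this class whose capacity exceeds $R$. We also find the capacity for every fixed total error probability below one.
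\end{abstract}

\section{Introduction}\label{sec:intro}

In event-triggered communication a receiver often has a single question: was its own identity sent or not? This is the identification problem of Ahlswede and Dueck~\cite{AD}. Its version with a non-randomized encoder goes back to JaJa~\cite{JaJa} and is called deterministic identification (DI). Salariseddigh, Pereg, Boche, and Deppe~\cite{SPBD} showed that the largest DI codes of length $n$ for Gaussian channels, and for certain fading channels with channel side information (CSI), have $n^{\Theta(n)}$ codewords. Rates are therefore measured in the scale $n^{Rn}$. Block fading without CSI was studied in~\cite{Li}.

Our starting point is the paper of Vorobyev, Deppe, and Boche~\cite{VDB}. For wide classes of slow and fast fading channels with CSI they placed the capacity between $1/4$ and $1/2$, and they reached $1/4$ with an efficiently encodable concatenation of two Reed--Solomon codes. For fast fading without CSI they obtained rate $1/4$ by random coding, assuming $\E h\neq0$ and $\E h^4<\infty$.

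The lower bounds have since been improved. For the AWGN channel, the galaxy codes of Boche, Deppe, Mahmoodi, and Omidi~\cite{Galaxy} have rate $3/8$. Colomer, Deppe, Boche, and Winter~\cite{CDBW1} proved that the AWGN capacity is $1/2$ and is achieved by a code that does not depend on the channel parameters. In~\cite{CDBW2} they extended the lower bound $1/2$ to memoryless channels whose output distributions contain a non-trivial continuous curve. Huffmann and Boche~\cite{HB} obtained the capacity $1/2$ for additive Gaussian noise with memory, and listed efficient construction of the codebooks as a question for further research.

The codes in these papers are built from high-dimensional spherical packings or lattices. To our knowledge, $1/4$ has remained the best rate with a polynomial-time encoder. Moreover, slow and fast fading are only the two extreme forms of memory. We know of no earlier result that gives the capacity for a general stationary fading process, or a capacity-achieving code for fading of unknown distribution without CSI.

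\subsection{Our contribution}

First, we construct codes of rates up to $1/2$ with encoding and verification in time $n^{1+o(1)}$. The verifier reads one bit per channel use, and the code depends only on the length, the rate, and the power. Compared with the construction of~\cite{VDB}, the rate is doubled, CSI and moment conditions are not needed, and the analysis covers every stationary fading process.

Second, for stationary fading with a finite second moment we prove a matching upper bound, which holds even with CSI. This gives a formula for the capacity at every total error probability below one. In particular, CSI does not increase the capacity in this class, and our codes are universal for it. The capacity is not always $1/2$: every value in $(0,1/2)$ occurs already for ergodic on--off fading.

Third, we drop stationarity. If the fading coefficients have bounded second moments and are uniformly unlikely to be near zero, the capacity is $1/2$ whatever their joint distribution. This last result is an existence statement, and its code depends on the distribution.

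\subsection{Outline}

Section~\ref{sec:defs} fixes the model, and Section~\ref{sec:results} states the results. The code is built and analyzed in Section~\ref{sec:construction}. Section~\ref{sec:capacity} proves the capacity formula and its corollaries. Non-stationary fading is treated in Section~\ref{sec:nonstat}, and Section~\ref{sec:conclusion} lists open questions.

\section{Notations and definitions}\label{sec:defs}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and vectors are set in bold. For a random variable $X$ we write $\norm{X}_{L^2}=(\E|X|^2)^{1/2}$. The lower density of $S\subset\mathbb N$ is $\dens(S)=\liminf_n|S\cap[n]|/n$.

The channel is
\begin{equation}
y_t=h_tx_t+z_t,\qquad t=1,2,\dots,
\end{equation}
where all quantities are real, the $z_t$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, and the fading process $(h_t)$ is independent of the noise and the input. The fading is \emph{stationary} if $(h_{t+1})_{t\ge1}$ and $(h_t)_{t\ge1}$ have the same distribution. Examples are the AWGN channel ($h_t=1$), slow fading ($h_t=h_1$ for all $t$), and fast fading ($h_t$ i.i.d.). The event that $h_t=0$ for all $t\in S$ is written $\{h_S=0\}$.

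\begin{definition}
An $(M,n,\lambda_1,\lambda_2)$ DI code with CSI under the power constraint $A>0$ consists of codewords $\bu_1,\dots,\bu_M\in\R^n$ with $\norm{\bu_i}_2^2\le An$ and measurable sets $D_1,\dots,D_M\subset\R^n\times\R^n$ such that
\begin{align}
\Pb\big((\bh,\by)\notin D_i\mid \bu_i\text{ is sent}\big)&\le\lambda_1\quad\text{for all }i,\\
\Pb\big((\bh,\by)\in D_j\mid \bu_i\text{ is sent}\big)&\le\lambda_2\quad\text{for all }i\ne j.
\end{align}
The probabilities are over the fading and the noise. It is a code without CSI if membership in each $D_i$ depends on $\by$ alone.
\end{definition}

\begin{definition}
Let $\lambda\in[0,1)$. A rate $R\ge0$ is $\lambda$-achievable if for all large $n$ there are $(M,n,\lambda_1(n),\lambda_2(n))$ DI codes with $M\ge n^{Rn}$ and $\limsup_n(\lambda_1(n)+\lambda_2(n))\le\lambda$. The supremum of these rates is denoted by $C^{CSI}_{DI}(\lambda)$ for codes with CSI and by $C_{DI}(\lambda)$ for codes without CSI.
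\end{definition}

The usual capacity corresponds to $\lambda=0$. For slow fading we also use the \emph{$\eta$-outage capacity} of~\cite{VDB}. There the errors are conditioned on the value of $h_1$, and they must be arbitrarily small uniformly over a set $H_0$ of values with $\Pb(h_1\in H_0)\ge1-\eta$.

\begin{definition}
For $\lambda\in[0,1)$ the \emph{blackout density} of the fading process is
\begin{equation}
\beta(\lambda)=\sup\{\dens(S):\ S\subset\mathbb N,\ \Pb(h_S=0)>\lambda\}.
\end{equation}
\end{definition}

The sets $S$ here are non-random, and the empty set is allowed. If $\Pb(h_t=0)=0$ for all $t$, then $\beta(\lambda)=0$.

\section{New Results and Discussion}\label{sec:results}

\subsection{Code Construction}

The codes of~\cite[Theorem~1]{VDB} have rate close to $1/4$ and polynomial-time construction and encoding. We prove the following.

\begin{theorem}\label{th:code}
Let $R\in(0,1/2]$ be rational and let $A>0$. For every $n>n_0(R)$ there is a DI code without CSI of length $n$ and size $n^{(R-o(1))n}$, depending only on $n$, $R$, and $A$, with the following properties.
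\begin{enumerate}
\item Every coordinate of every codeword is a rational multiple of $\sqrt A$ in $[0,\sqrt A]$.
\item Construction, encoding, and verification are deterministic and take $n^{1+o(1)}$ bit operations. The verifier uses the output only through the bits $\ind\{|y_t|>1\}$.
\item For every stationary fading process and every $\sigma>0$ we have $\lambda_1(n)=O(1/\log n)$, with a constant that depends only on $\sigma$.
\item For every stationary fading process, every $\sigma>0$, and every $\lambda\in[0,1)$,
\begin{equation}
R<\frac{1-\beta(\lambda)}2\quad\Longrightarrow\quad\limsup_{n\to\infty}\lambda_2(n)\le\lambda.
\end{equation}
If $\Pb(h_1=0)=0$, then $\lambda_2(n)\to0$ also for $R=1/2$.
\end{enumerate}
\end{theorem}

A codeword is a small perturbation of a constant vector, written with digits on many scales. The digits on each scale form a word of a concatenated Reed--Solomon code. The constant coefficient of each inner polynomial carries no information, and the encoder uses it to make the Fourier transform of the digits uniformly small. A sequence with this property is nearly orthogonal to every bounded stationary process. As a result, when the correct identity is sent, the correlation of the received bits with the digits on each scale depends on the fading essentially through one random number, common to all scales. The coarsest scale is a pilot that measures this number. A wrong identity lowers the correlation on the first scale where it differs.

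Several ingredients are known. The Reed--Solomon concatenation is used for DI in~\cite{VDB}, and assigning one code to each digit is multilevel coding~\cite{IH}. Nested scales with one linear test per scale are the main idea of~\cite{Galaxy,CDBW1}, and a reduction to binary outputs is used in~\cite{CDBW2}. Modifying blocks to lower the peak of a Fourier transform is the idea of partial transmit sequences in OFDM~\cite{MH}, and minimizing a $p$-norm for that purpose appears in~\cite{STH}. Superimposed pilots are standard in channel estimation. What we add is the use of spectral flatness, obtained in almost linear time, to make identification independent of the fading statistics.

\subsection{Stationary Fading with and without CSI}

\begin{theorem}\label{th:capacity}
Let the fading be stationary with $\E h_1^2<\infty$. Then for every $\lambda\in[0,1)$
\begin{equation}
C_{DI}(\lambda)=C_{DI}^{CSI}(\lambda)=\frac{1-\beta(\lambda)}{2}.
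\end{equation}
The lower bound $C_{DI}(\lambda)\ge(1-\beta(\lambda))/2$ holds without the moment condition.
\end{theorem}

Thus the code of rate $R$ from Theorem~\ref{th:code} has vanishing errors on every channel of this class whose capacity with CSI exceeds $R$. For example, the single code sequence with $R=1/2$ achieves the capacity for all stationary Gaussian fading processes of positive variance, with any mean and any spectrum.

It was observed in~\cite{VDB} that an atom of the fading distribution at zero does not affect the lower bound for fast fading. With memory the situation changes.

\begin{corollary}\label{cor:onoff}
Let $\rho\in(0,1)$, let $\alpha$ be irrational, and let $\theta$ be uniform on $[0,1)$. For the ergodic process $h_t=\ind\{(\theta+t\alpha)\bmod 1<\rho\}$ we have $C_{DI}(0)=C^{CSI}_{DI}(0)=\rho/2$.
\end{corollary}

By the next corollary, i.i.d.\ fading with the same marginal distribution has capacity $1/2$.

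\subsection{Slow and Fast Fading}

For the two models of~\cite[Theorems~4, 6, and~7]{VDB} we obtain the following.

\begin{corollary}\label{cor:slowfast}
1. For slow fading and $\Pb(h_1=0)<\eta<1$, the $\eta$-outage capacity is $1/2$ with and without CSI. It is achieved by the code of Theorem~\ref{th:code} with $R=1/2$.

2. For fast fading with $\Pb(h_1=0)<1$, the codes of Theorem~\ref{th:code} have vanishing errors for all rational $R<1/2$. If also $\E h_1^2<\infty$, then $C_{DI}(\lambda)=C^{CSI}_{DI}(\lambda)=1/2$ for all $\lambda\in[0,1)$.
\end{corollary}

The second claim includes the case $\E h_1=0$ left open in~\cite{VDB}. For slow fading with CSI, and for fast fading with a known distribution, the existence of codes of rate $1/2$ can also be deduced from~\cite{CDBW1,CDBW2}. In those cases our gain is the efficiency of the code and its independence of the channel.

\subsection{Fading without Stationarity}

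\begin{theorem}\label{th:nonstat}
Let $(h_t)$ have any joint distribution such that
\begin{equation}\label{eq:tight}
\sup_t\E h_t^2<\infty\qquad\text{and}\qquad\lim_{\varepsilon\to0}\,\sup_t\Pb(|h_t|<\varepsilon)=0.
\end{equation}
Then $C_{DI}(\lambda)=C_{DI}^{CSI}(\lambda)=1/2$ for all $\lambda\in[0,1)$.
\end{theorem}

Here the code depends on the distribution of the fading. Remark~\ref{rem:nouniv} shows that this cannot be avoided.

\section{Proof of Theorem~\ref{th:code}}\label{sec:construction}

Throughout, $n$ is large in terms of $R$. Let $q$ be the least prime with $q\ge\log n$, so that $q\le2\log n$. Put
\begin{gather}
k=\lfloor2R(q-1)\rfloor,\qquad N=\lfloor n/q\rfloor,\qquad m=Nq,\qquad D=\lceil N/q\rceil,\\
\kappa=1/\lfloor\sqrt{\log\log n}\rfloor,\qquad\Lambda=n^{1/2+\kappa},\qquad\Delta_\ell=(2q)^{-\ell-9}.
\end{gather}
Let $L$ be the largest integer with $\Delta_L\ge n^{-1/2+2\kappa}$. Since $n^\kappa$ grows faster than any fixed power of $q$,
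\begin{equation}\label{eq:params}
L=\Big(\frac12-o(1)\Big)\frac{\log n}{\log q}<q,\qquad
\frac{\Lambda}{m\Delta_\ell}\le2n^{-\kappa}\le q^{-8}\quad(0\le\ell\le L).
\end{equation}
Only the first $m$ coordinates are used, and the others are set to zero. We split $[m]$ into $N$ consecutive \emph{blocks} of length $q$. When an element of $\F_q$ is used as a real number, we take its representative in $[-(q-1)/2,(q-1)/2]$. A function $\psi:\F_q\to\R$ is \emph{centered} if its values sum to zero. We will need the centered functions $d\mapsto d$ and $d\mapsto d^2-V$, where $V=(q^2-1)/12$.

\subsection{Flattening the spectrum}

A \emph{block shift} of a word in $\F_q^m$ is obtained by choosing one element of $\F_q$ for each block and adding it to all symbols of that block.

\begin{lemma}\label{lem:flat}
Let $\cV$ be a family of at most $2q$ rational vectors in $[-1,1]^m$ with a common denominator of $O(\log^2n)$ bits. Given $\cV$ and a word in $\F_q^m$, one can deterministically find, in $n^{1+o(1)}$ bit operations, a block shift $\bg$ of this word such that
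\begin{equation}\label{eq:flat}
\Big|\sum_{t=1}^mv_t\psi(g_t)e^{\ii t\theta}\Big|\le\Lambda\max|\psi|
\end{equation}
for all $\bv\in\cV$, all centered $\psi$, and all real $\theta$.
\end{lemma}

\begin{proof}
Put $B=\lceil\sqrt{\log n}\rceil$ and $p=2\lceil\log\log n\rceil$. For the current word $\bg$ and an interval $J$ made of whole blocks, define
\begin{equation}
P_{J,\bv,d}(\theta)=\sum_{t\in J}v_t\Big(\ind\{g_t=d\}-\frac1q\Big)e^{\ii t\theta},\qquad
\Phi(J)=\sum_{\bv\in\cV}\sum_{d\in\F_q}\int_0^{2\pi}|P_{J,\bv,d}(\theta)|^p\,\frac{d\theta}{2\pi}.
\end{equation}
Adding one constant to all symbols in $J$ permutes the indices $d$, so it preserves $\Phi(J)$. For a single block, $\Phi^{1/p}\le(2q^2)^{1/p}q\le2q^2$.

Consider consecutive intervals $J_1,\dots,J_b$, $b\le B$, with union $J$. Add an independent uniform element of $\F_q$ to each of them. For fixed $\bv,d,\theta$, the resulting variables $X_i=P_{J_i,\bv,d}(\theta)$ are independent and have mean zero. Since $p$ is even, $\E|X_1+\dots+X_b|^p$ expands into terms indexed by $(i_1,\dots,i_p)\in[b]^p$. A term vanishes if some index occurs exactly once. Each remaining tuple takes at most $p/2$ values, so there are at most $B^{p/2}p^p$ of them. By the inequality of arithmetic and geometric means, the modulus of such a term is at most $\frac1p\sum_{r=1}^p\E|X_{i_r}|^p$. Integrating over $\theta$ and summing over $\bv$ and $d$ gives
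\begin{equation}
\E\,\Phi(J)\le B^{p/2}p^p\max_i\Phi(J_i).
\end{equation}
We \emph{merge} the intervals by trying all $q^b$ choices of constants and keeping the first one that minimizes $\Phi(J)$. Then $\Phi(J)^{1/p}\le p\sqrt B\max_i\Phi(J_i)^{1/p}$.

Start with the $N$ blocks. In each round, merge the current intervals in consecutive groups of $B$, the last group possibly being smaller. After $H=\lceil\log N/\log B\rceil$ rounds only $[m]$ remains. As $B^H\le BN$,
\begin{equation}
\Phi([m])^{1/p}\le2q^2p^H\sqrt{BN}.
\end{equation}
For $P=P_{[m],\bv,d}$, the trigonometric polynomial $P^{p/2}$ has at most $pm$ terms. The Cauchy--Schwarz inequality and Parseval's identity give $\max_\theta|P(\theta)|^p\le pm\,\Phi([m])$. A centered $\psi$ satisfies
\begin{equation}\label{eq:centered}
\psi(g)=\sum_{d\in\F_q}\psi(d)\Big(\ind\{g=d\}-\frac1q\Big).
\end{equation}
Hence the left side of~\eqref{eq:flat} is at most $\max|\psi|$ times
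\begin{equation}
2q^3(pm)^{1/p}p^H\sqrt{BN}\le n^{1/2+O(\log\log\log n/\log\log n)}\le\Lambda.
\end{equation}

Each integral in $\Phi(J)$ is the sum of the squared coefficients of $P_{J,\bv,d}^{p/2}$. Fast multiplication of integer polynomials~\cite{GG} therefore computes $\Phi(J)$ exactly in $|J|(\log n)^{O(1)}$ bit operations. The total cost is $Hq^Bm(\log n)^{O(1)}=n^{1+o(1)}$.
\end{proof}

\subsection{The encoder and the verifier}

The outer code is a Reed--Solomon code over $\F_{q^k}$ of length $N$, distance $D$, and dimension $N-D+1$. It exists because $q^k\ge N$. Write an outer symbol as $(f_1,\dots,f_k)\in\F_q^k$ and replace it by the block of the $q$ values of $f_1X+\dots+f_kX^k$ on $\F_q$. This maps an outer message $i$ to a word $\mathrm{RS}(i)\in\F_q^m$. A non-constant polynomial of degree at most $k$ has at most $k$ roots, which gives the following property.

\begin{itemize}
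\item[(D)] If $i\ne i'$, then for any block shifts of $\mathrm{RS}(i)$ and $\mathrm{RS}(i')$ there are $D$ blocks in each of which the two words differ in at least $q-k$ positions.
\end{itemize}

An identity is a tuple $(i_1,\dots,i_L)$ of outer messages, and we put $i_0=0$ for every identity. By~\eqref{eq:params}, the number $M$ of identities satisfies
\begin{equation}
\log M=Lk(N-D+1)\log q=(R-o(1))\,n\log n.
\end{equation}

The encoder computes words $\bg^{(0)},\dots,\bg^{(L)}$ in turn. At level $\ell$ it forms the real numbers $c_t^{(\ell)}=\sum_{j<\ell}\Delta_jg_t^{(j)}$ and the family
\begin{equation}
\cV_\ell=\Big\{\big((4c_t^{(\ell)})^j\big)_{t\in[m]}:0\le j\le q\Big\}\cup\big\{\bg^{(j)}/q:0\le j<\ell\big\},
\end{equation}
with $0^0=1$. Since $|c_t^{(\ell)}|\le q\Delta_0\le q^{-8}$, $L<q$, and $L\log q=O(\log n)$, this family satisfies the assumptions of Lemma~\ref{lem:flat}. Let $\bg^{(\ell)}$ be the block shift of $\mathrm{RS}(i_\ell)$ that the lemma produces for $\cV_\ell$. Note that $\bg^{(\ell)}$ depends only on $i_1,\dots,i_\ell$. In particular, $\bg^{(0)}$ is common to all identities. The codeword is
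\begin{equation}
x_t=a(1+s_t),\qquad a=\frac{\sqrt A}2,\qquad s_t=\sum_{\ell=0}^L\Delta_\ell g_t^{(\ell)},\qquad t\in[m].
\end{equation}
We have $|s_t|\le q^{-8}$, which proves claim~1. For each $\ell$,
\begin{equation}\label{eq:digits}
s_t=c_t^{(\ell)}+\Delta_\ell\big(g_t^{(\ell)}+r_t^{(\ell)}\big),\qquad
r_t^{(\ell)}=\sum_{j=\ell+1}^L(2q)^{\ell-j}g_t^{(j)},\qquad
|r_t^{(\ell)}|\le\frac{q-1}{2(2q-1)}\le\frac14.
\end{equation}

The verifier computes the words $\bg^{(\ell)}$ of its own identity and the statistics
\begin{equation}
T_\ell=\frac1{m\Delta_\ell}\sum_{t=1}^mg_t^{(\ell)}\,\ind\{|y_t|>1\},\qquad0\le\ell\le L.
\end{equation}
It accepts if and only if
\begin{equation}\label{eq:test}
T_\ell\ge T_0-2q^{-5}\quad\text{for all }\ell\in[L].
\end{equation}

An irreducible polynomial of degree $k$ over $\F_q$ can be found deterministically in time polynomial in $q$ and $k$~\cite{Shoup}. So $\F_{q^k}$ is constructed in time $(\log n)^{O(1)}$. Fast multipoint evaluation~\cite{GG} computes $\mathrm{RS}(i_\ell)$ in time $n(\log n)^{O(1)}$. There are at most $q$ levels, so claim~2 follows from Lemma~\ref{lem:flat}.

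\subsection{The error probabilities}

Let $\varphi$ be the density of $N(0,\sigma^2)$ and let
\begin{equation}
F(v)=\Pb(|v+z_1|>1)=1-\int_{-1}^1\varphi(y-v)\,dy.
\end{equation}
The next bound is uniform in $h$. This is why no moment condition is needed.

\begin{lemma}\label{lem:taylor}
Put $K=1+\sigma^{-1}e^{1/(4\sigma^2)}$. There are continuous real functions $w_j$ with $|w_j|\le K2^j$ such that
\begin{equation}
F(ah(1+s))=\sum_{j\ge0}w_j(h)s^j\qquad(h\in\R,\ |s|<1/2).
\end{equation}
The function $w=w_1$ satisfies $w(0)=0$ and $w(h)>0$ for $h\ne0$.
\end{lemma}

\begin{proof}
The integral formula extends $F$ to an entire function. For complex $s$ with $|s|\le1/2$, put $\zeta=ah(1+s)$ and $r=\operatorname{Re}\zeta$. Then $|\operatorname{Im}\zeta|\le|r|/\sqrt3$, so for $y\in[-1,1]$
\begin{equation}
\operatorname{Re}\big((y-\zeta)^2\big)\ge(y-r)^2-\frac{r^2}3=\frac23\Big(r-\frac{3y}2\Big)^2-\frac{y^2}2\ge-\frac12.
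\end{equation}
Thus $|F(\zeta)|\le K$, and Cauchy's estimate bounds $w_j(h)=(ah)^jF^{(j)}(ah)/j!$ by $K2^j$. Finally, $w(h)=ah\,(\varphi(1-ah)-\varphi(1+ah))$, which is positive for $h\ne0$.
\end{proof}

We say that the code is \emph{balanced} for a fading process if, for every identity and every level $\ell$,
\begin{equation}\label{eq:balanced}
\Big\lVert\sum_{t=1}^mv_t\,\psi(g_t^{(\ell)})\,w_j(h_t)\Big\rVert_{L^2}\le K2^j\Lambda\max|\psi|
\end{equation}
for all $\bv\in\cV_\ell$, all centered $\psi$, and all $0\le j\le q$.

\begin{lemma}\label{lem:balanced}
The code is balanced for every stationary fading process.
\end{lemma}

\begin{proof}
The sequence $w_j(h_t)$ is stationary and bounded. By Herglotz's theorem, $\E[w_j(h_t)w_j(h_{t'})]=\int e^{\ii(t-t')\theta}\,d\nu(\theta)$ for a non-negative measure $\nu$ of total mass $\E w_j(h_1)^2\le K^24^j$. The square of the left side of~\eqref{eq:balanced} equals $\int|\sum_tv_t\psi(g_t^{(\ell)})e^{\ii t\theta}|^2d\nu(\theta)$. Now apply~\eqref{eq:flat}.
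\end{proof}

In the rest of this subsection the fading process is arbitrary. The block shifts may be chosen in any way, provided that the code is balanced and $\bg^{(\ell)}$ depends only on $i_1,\dots,i_\ell$. Implied constants depend only on $\sigma$. Put
\begin{equation}
W=\frac Vm\sum_{t=1}^mw(h_t).
\end{equation}

\begin{lemma}\label{lem:stat}
Let $0\le\ell\le L$. Suppose that the verifier has identity $(i_1,\dots,i_L)$, that $(i'_1,\dots,i'_L)$ is sent, and that $i_j=i'_j$ for all $j<\ell$. Let $\bg$ and $\bg'$ be their respective words at level $\ell$. Then $T_\ell=W-\Gamma_\ell+\xi_\ell$, where
\begin{equation}
\norm{\xi_\ell}_{L^2}=O(q^{-6}),\qquad\Gamma_\ell\ge\frac1{4m}\sum_{t:\,g_t\ne g'_t}w(h_t),
\end{equation}
and $\Gamma_\ell=0$ if $\bg=\bg'$.
\end{lemma}

\begin{proof}
Primes refer to the sent identity. Both identities have the same $c_t=c_t^{(\ell)}$, and by~\eqref{eq:digits} we can write $s'_t=c_t+\Delta_\ell(g'_t+r'_t)$ with $|r'_t|\le1/4$. For $j\ge2$ we have $|(s'_t)^j-c_t^j|\le jq^{-8(j-1)}q\Delta_\ell$. Lemma~\ref{lem:taylor} therefore gives
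\begin{equation}\label{eq:expand}
\ind\{|y_t|>1\}=\varepsilon_t+\sum_{j\ge0}w_j(h_t)c_t^j+\Delta_\ell\,w(h_t)(g'_t+r'_t)+O(\Delta_\ell q^{-7}),
\end{equation}
where $\varepsilon_t=\ind\{|y_t|>1\}-F(h_tx'_t)$. We multiply~\eqref{eq:expand} by $g_t/(m\Delta_\ell)$ and sum over $t$. The last term contributes $O(q^{-6})$.

Given $\bh$, the $\varepsilon_t$ are independent, have mean zero, and are bounded by $1$. Hence $\norm{\sum_tg_t\varepsilon_t}_{L^2}\le q\sqrt m\le q\Lambda$.

For $j\le q$, inequality~\eqref{eq:balanced} with $v_t=(4c_t)^j$ gives $\lVert\sum_tg_tc_t^jw_j(h_t)\rVert_{L^2}\le K2^{-j}q\Lambda$. The terms with $j>q$ have total modulus at most $mqK\sum_{j>q}2^{-j}\le qK$, since $2^q\ge n$. By~\eqref{eq:params}, the first two terms of~\eqref{eq:expand} thus contribute $O(q\Lambda/(m\Delta_\ell))=O(q^{-7})$ in $L^2$.

The third term contributes $\frac1m\sum_tw(h_t)g_t(g'_t+r'_t)$. With the integers $\delta_t=g'_t-g_t$ we have the identity
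\begin{equation}\label{eq:identity}
g_t(g'_t+r'_t)=V-\Big(\frac{\delta_t^2}2+\delta_tr'_t\Big)+\frac{g_t^2-V}2+\frac{(g'_t)^2-V}2+g'_tr'_t.
\end{equation}
The term $V$ gives $W$. Define $\Gamma_\ell=\frac1m\sum_tw(h_t)(\delta_t^2/2+\delta_tr'_t)$. It has the stated properties because $w\ge0$ and $\delta^2/2-|\delta|/4\ge1/4$ for every non-zero integer $\delta$.

It remains to bound the last three terms of~\eqref{eq:identity}. Apply~\eqref{eq:balanced} to each of the two identities, with the all-one vector and $\psi(d)=d^2-V$. This shows that $\sum_tw(h_t)(g_t^2-V)$ and $\sum_tw(h_t)((g'_t)^2-V)$ have $L^2$ norm $O(q^2\Lambda)$. For $j>\ell$, the vector $\bg'/q$ belongs to the family $\cV_j$ of the sent identity. So~\eqref{eq:balanced} gives $\lVert\sum_tw(h_t)g'_tg_t'^{(j)}\rVert_{L^2}\le2Kq^2\Lambda$. Summing with the weights $(2q)^{\ell-j}$, we get $\norm{\sum_tw(h_t)g'_tr'_t}_{L^2}=O(q^2\Lambda)$. After division by $m$, all three terms are $O(q^{-6})$ by~\eqref{eq:params}.
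\end{proof}

\begin{proposition}\label{pr:errors}
Let
\begin{equation}
\tau_n=\max_S\ \Pb\Big(\sum_{t\in S}w(h_t)\le\frac1q\Big),
\end{equation}
where $S$ ranges over the sets of $q-k$ positions that lie in one block. A balanced code satisfies
\begin{equation}
\lambda_1(n)=O(q^{-1}),\qquad\lambda_2(n)\le\tau_n+O(q^{-2}).
\end{equation}
\end{proposition}

\begin{proof}
Whenever Lemma~\ref{lem:stat} applies, Markov's inequality gives $\Pb(|\xi_\ell|>q^{-5})=O(q^{-2})$. If the two identities coincide, then $T_\ell=W+\xi_\ell$ for all $\ell$. The test~\eqref{eq:test} is then passed unless one of these at most $q$ events occurs. This bounds $\lambda_1$.

If the identities differ, let $\ell\ge1$ be the first index with $i_\ell\ne i'_\ell$. Then $T_0=W+\xi_0$ and $T_\ell=W-\Gamma_\ell+\xi_\ell$. Outside an event of probability $O(q^{-2})$, acceptance implies $\Gamma_\ell\le4q^{-5}$, and hence
\begin{equation}\label{eq:small}
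\sum_{t:\,g_t\ne g'_t}w(h_t)\le16mq^{-5}\le16Dq^{-3}.
\end{equation}
By (D) there are sets $S_1,\dots,S_D$ of $q-k$ positions each, lying in distinct blocks, on which $g_t\ne g'_t$. Call $S_b$ weak if $\sum_{t\in S_b}w(h_t)\le1/q$. The expected number of weak sets is at most $D\tau_n$. On the event~\eqref{eq:small}, at least $D(1-16q^{-2})$ sets are weak. By Markov's inequality this event has probability at most $\tau_n/(1-16q^{-2})=\tau_n+O(q^{-2})$.
\end{proof}

Together with Lemma~\ref{lem:balanced}, this proves claim~3. Since $q-k\ge1$, for stationary fading we have $\tau_n\le\Pb(w(h_1)\le1/q)$. This tends to zero if $\Pb(h_1=0)=0$, which proves the last sentence of claim~4.

\subsection{From weak blocks to blackouts}

It remains to compare $\tau_n$ with the blackout density. The difficulty is that $\tau_n$ concerns finite sets that change with $n$, on which the fading is merely small. We need one infinite set on which it vanishes exactly.

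\begin{lemma}\label{lem:blackout}
Let the fading be stationary and let $\delta,\tau>0$. Suppose that there are integers $q_i\to\infty$ and sets $S_i\subset[q_i]$ with
\begin{equation}
|S_i|\ge\delta q_i,\qquad\Pb\Big(\sum_{t\in S_i}w(h_t)\le1\Big)\ge\tau.
\end{equation}
Then for every $\varepsilon>0$ there is $S\subset\mathbb N$ with $\dens(S)\ge\delta-\varepsilon$ and $\Pb(h_S=0)\ge\tau-\varepsilon$.
\end{lemma}

\begin{proof}
Extend the process to a stationary process indexed by $\mathbb Z$. Let $U$ be the unitary shift operator on the separable complex space $L^2(\R^{\mathbb Z},\Pb)$, and put $f_t=w(h_t)=U^tf_0$. Let $\mathcal K$ be the closed span of the eigenvectors of $U$, and let $\Pi$ be the orthogonal projection onto $\mathcal K$. It commutes with $U$. We use two classical facts about unitary operators, see~\cite[Chapters~16--18]{EFHN}.
\begin{itemize}
\item[(a)] A vector belongs to $\mathcal K$ if and only if its orbit under $U$ is relatively compact.
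\item[(b)] If $f\perp\mathcal K$, then $\frac1r\sum_{|t|<r}|\langle U^tf,f\rangle|\to0$ as $r\to\infty$.
\end{itemize}

Choose an orthonormal basis of $\mathcal K$ consisting of eigenvectors. The sequence $\alpha$ of their eigenvalues is a point of a finite or countable product of unit circles. Let $G$ be the closure of $\{\alpha^t:t\in\mathbb Z\}$. It is a compact metrizable abelian group, and we denote its Haar probability measure by $\mu$. By Weyl's criterion, $(\alpha^t)_{t\ge1}$ is equidistributed in $G$. Each $\gamma\in G$ acts on $\mathcal K$ by a diagonal unitary operator $U_\gamma$. This action is strongly continuous, and $U_\alpha=U$ on $\mathcal K$. Every $U_\gamma$ is a strong limit of powers of $U$, so it maps $[0,1]$-valued functions in $\mathcal K$ to $[0,1]$-valued functions.

\emph{Step 1: passing to a limit.} Put $\mu_i=q_i^{-1}\sum_{t\in S_i}\delta_{\alpha^t}$, where $\delta_\gamma$ is the unit mass at $\gamma$. Along a subsequence, $\mu_i$ converges weakly to a measure $\mu_\infty$ of mass at least $\delta$. Equidistribution gives $\mu_\infty\le\mu$. For $f=f_0-\Pi f_0$, fact~(b) yields
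\begin{equation}
\Big\lVert\frac1{q_i}\sum_{t\in S_i}U^tf\Big\rVert_{L^2}^2\le\frac1{q_i}\sum_{|t|<q_i}|\langle U^tf,f\rangle|\to0.
\end{equation}
The map $\gamma\mapsto U_\gamma\Pi f_0$ is continuous on the compact set $G$, so its integrals against $\mu_i$ converge in norm. Therefore
\begin{equation}
\frac1{q_i}\sum_{t\in S_i}f_t\ \longrightarrow\ v=\int_GU_\gamma\Pi f_0\,d\mu_\infty(\gamma)\in\mathcal K\quad\text{in }L^2.
\end{equation}
The left side lies in $[0,1/q_i]$ with probability at least $\tau$. It follows that $\Pb(v=0)\ge\tau$.

Let $\chi=\ind\{v=0\}$. Composition with a Lipschitz function is continuous on $L^2$ and commutes with $U$. By~(a), the functions $\max(0,1-j|v|)$ therefore lie in $\mathcal K$. They converge to $\chi$ as $j\to\infty$, so $\chi\in\mathcal K$. Put $\chi_\gamma=U_\gamma^{-1}\chi$, which takes values in $[0,1]$, and define
\begin{equation}
\phi(\gamma)=\langle U_\gamma\Pi f_0,\chi\rangle=\E[f_0\chi_\gamma].
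\end{equation}
The function $\phi$ is continuous and non-negative, and $\int\phi\,d\mu_\infty=\langle v,\chi\rangle=0$. So the closed set $Z=\{\phi=0\}$ satisfies $\mu(Z)\ge\mu_\infty(Z)\ge\delta$. We also note that
\begin{equation}\label{eq:phi}
\phi(\alpha^t\gamma)=\E[f_t\chi_\gamma].
\end{equation}

\emph{Step 2: smoothing.} The set $Z$ need not contain any point $\alpha^t$. We pass to an open set by a density argument of Steinhaus type. Choose an open neighborhood $\mathcal O$ of the identity of $G$ such that
\begin{equation}
\E|\chi_\gamma-\chi|\le\varepsilon/2\quad\text{and}\quad\mu(Z\setminus Z\gamma^{-1})\le\varepsilon/2\qquad\text{for all }\gamma\in\mathcal O.
\end{equation}
Let $\nu$ be $\mu$ conditioned on $\mathcal O$, and put
\begin{equation}
\bar\chi=\int\chi_\gamma\,d\nu(\gamma),\qquad\zeta(\omega)=\nu\{\gamma:\omega\gamma\in Z\}\quad(\omega\in G).
\end{equation}
Since $\E|\bar\chi-\chi|\le\varepsilon/2$, the event $E=\{\bar\chi>1/2\}$ has probability at least $\tau-\varepsilon$. The function $\zeta$ is continuous, because translation is continuous in $L^1(G)$. By Fubini's theorem, $\int_Z(1-\zeta)\,d\mu\le\varepsilon/2$. Hence the open set $\{\zeta>1/2\}$ has measure at least $\delta-\varepsilon$. By equidistribution,
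\begin{equation}
S=\{t\ge1:\zeta(\alpha^t)>1/2\}
\end{equation}
has lower density at least $\delta-\varepsilon$.

\emph{Step 3: the fading vanishes on $S$.} Fix $t\in S$. The set $G_t=\{\gamma:\alpha^t\gamma\in Z\}$ has $\nu(G_t)>1/2$. Put $\bar\chi_t=\int_{G_t}\chi_\gamma\,d\nu(\gamma)\ge0$. By~\eqref{eq:phi}, $\E[f_t\bar\chi_t]=0$. On the other hand, $\bar\chi-\bar\chi_t\le1-\nu(G_t)<1/2$ almost surely, so $\bar\chi_t>0$ almost surely on $E$. As $f_t\ge0$, we conclude that $f_t=0$, that is $h_t=0$, almost surely on $E$. The set $S$ is countable, so $\Pb(h_S=0)\ge\Pb(E)\ge\tau-\varepsilon$.
\end{proof}

\begin{proof}[Proof of claim 4]
Let $R<(1-\beta(\lambda))/2$, so that $\delta=1-2R>\beta(\lambda)$. Suppose that $\tau_n\ge\tau>\lambda$ for infinitely many $n$. By stationarity, the set attaining $\tau_n$ can be taken inside $[q]$, and it has $q-k\ge\delta q$ elements. For small $\varepsilon$, Lemma~\ref{lem:blackout} then gives a set $S$ with $\dens(S)>\beta(\lambda)$ and $\Pb(h_S=0)>\lambda$. This contradicts the definition of $\beta(\lambda)$. Hence $\limsup_n\tau_n\le\lambda$, and Proposition~\ref{pr:errors} completes the proof.
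\end{proof}

\section{Proofs of Theorem~\ref{th:capacity} and Corollaries~\ref{cor:onoff} and~\ref{cor:slowfast}}\label{sec:capacity}

For the upper bound we apply the sphere-packing argument of~\cite[Theorem~2]{VDB} to the coordinates outside a blackout.

\begin{proposition}\label{pr:converse}
Suppose that $\E h_t^2\le b^2$ for all $t\in[n]$, where $b>0$. Let $S\subset[n]$ satisfy $\Pb(h_S=0)\ge\tau$. Every $(M,n,\lambda_1,\lambda_2)$ DI code with CSI and $\lambda_1+\lambda_2<\tau$ satisfies
\begin{equation}
M\le\Big(1+\frac{2\sqrt{An}}r\Big)^{n-|S|},\qquad r=\frac{\sigma(\tau-\lambda_1-\lambda_2)}b.
\end{equation}
\end{proposition}

\begin{proof}
Take the codewords $\bx,\bx'$ of two different identities, and let $d$ be the Euclidean distance between their restrictions to $[n]\setminus S$. Given $\bh$, the two outputs are Gaussian vectors with covariance $\sigma^2I$. Their total variation distance $\mathrm{TV}(\bh)$ is at most $1$, and at most $1/\sigma$ times the distance between their means. On the event $\{h_S=0\}$ the latter distance is $(\sum_{t\notin S}h_t^2(x_t-x'_t)^2)^{1/2}$, and this random variable has expectation at most $bd$. Comparing the probabilities of the acceptance region of $\bx$ under the two inputs, we get
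\begin{equation}
1-\lambda_1-\lambda_2\le\E\,\mathrm{TV}(\bh)\le1-\tau+bd/\sigma.
\end{equation}
Thus $d\ge r$. If $S=[n]$, this forces $M=1$. Otherwise, the open balls of radius $r/2$ around the restricted codewords are disjoint subsets of a ball of radius $\sqrt{An}+r/2$ in $\R^{n-|S|}$. Comparing volumes gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:capacity}]
Claims~3 and~4 of Theorem~\ref{th:code} give $C_{DI}(\lambda)\ge(1-\beta(\lambda))/2$ with no moment condition. Clearly $C_{DI}(\lambda)\le C_{DI}^{CSI}(\lambda)$.

Let $R$ be $\lambda$-achievable with CSI, and let $S\subset\mathbb N$ satisfy $\tau=\Pb(h_S=0)>\lambda$. Apply Proposition~\ref{pr:converse} to $S\cap[n]$. For large $n$ the number $r$ is bounded away from zero, so
\begin{equation}
Rn\log n\le\big(1-\dens(S)+o(1)\big)\,n\,\Big(\frac12\log n+O(1)\Big).
\end{equation}
Hence $R\le(1-\dens(S))/2$. Optimizing over $S$ gives $R\le(1-\beta(\lambda))/2$.
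\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onoff}]
By equidistribution, the zeros of every realization of $(h_t)$ have density $1-\rho$. So $\beta(0)\le1-\rho$. For $0<\varepsilon<1-\rho$, the set $S=\{t:t\alpha\bmod1\in[\rho,1-\varepsilon)\}$ has density $1-\rho-\varepsilon$, and $h_S=0$ whenever $\theta<\varepsilon$. Thus $\beta(0)=1-\rho$, and Theorem~\ref{th:capacity} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slowfast}]
1. Choose $\varepsilon>0$ so that $H_0=\{h:\varepsilon\le|h|\le1/\varepsilon\}$ has probability at least $1-\eta$. For each $h\in H_0$, the constant sequence $h_t=h$ is a stationary process. Since $w$ has a positive minimum on $H_0$, for large $n$ we have $\tau_n=0$ for all these processes at once. By Lemma~\ref{lem:balanced} and Proposition~\ref{pr:errors}, both errors of the code with $R=1/2$ tend to zero uniformly on $H_0$. The upper bound $1/2$ with CSI is part of~\cite[Theorem~4]{VDB}.

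2. For i.i.d.\ fading with $\Pb(h_1=0)<1$, every infinite set $S$ has $\Pb(h_S=0)=0$. So $\beta(\lambda)=0$ for all $\lambda$, and Theorems~\ref{th:code} and~\ref{th:capacity} apply.
\end{proof}

\section{Proof of Theorem~\ref{th:nonstat}}\label{sec:nonstat}

The upper bound follows from Proposition~\ref{pr:converse} with $S=\emptyset$ and $\tau=1$.

For the lower bound we use the construction of Section~\ref{sec:construction} with $R=1/2$ and choose the block shifts differently. Fix $i_1,\dots,i_\ell$ and suppose that the words at the levels below $\ell$ have been chosen. This determines $\cV_\ell$. Let $\bg$ be a uniformly random block shift of $\mathrm{RS}(i_\ell)$, independent of the fading. For $\bv\in\cV_\ell$, $0\le j\le q$, and $d\in\F_q$, put
\begin{equation}
Y_{\bv,j,d}=\sum_{t=1}^mv_t\Big(\ind\{g_t=d\}-\frac1q\Big)\frac{w_j(h_t)}{K2^j}.
\end{equation}
Given $\bh$, this is a sum of $N$ independent terms, one per block, each with mean zero and modulus at most $q$. So $\E Y_{\bv,j,d}^2\le Nq^2$. There are at most $4q^3$ triples $(\bv,j,d)$. Hence some fixed block shift satisfies $\E_{\bh}Y_{\bv,j,d}^2\le4q^5N$ for all of them, and we take it as $\bg^{(\ell)}$. By~\eqref{eq:centered} and the inequality $2q^{7/2}\sqrt N\le\Lambda$, it satisfies~\eqref{eq:balanced}.

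The resulting code is balanced, and $\bg^{(\ell)}$ depends only on $i_1,\dots,i_\ell$. So Proposition~\ref{pr:errors} applies, with $q-k=1$. For each $\varepsilon\in(0,1)$ the function $w$ has a positive minimum on $\{\varepsilon\le|h|\le1/\varepsilon\}$. Therefore
\begin{equation}
\limsup_{n\to\infty}\tau_n\le\sup_t\Pb(|h_t|<\varepsilon)+\varepsilon^2\sup_t\E h_t^2.
\end{equation}
By~\eqref{eq:tight} the right side tends to zero with $\varepsilon$. Thus both errors vanish, and the code has $n^{(1/2-o(1))n}$ codewords. \hfill$\square$

\begin{remark}\label{rem:nouniv}
No code of positive rate without CSI is reliable uniformly over all deterministic fading vectors $\bh\in[1,2]^n$. To see this, partition $[-\sqrt{An},\sqrt{An}]$ into $[-1/n,1/n]$ and $O(\log n)$ intervals, on each of which the sign is constant and the modulus varies by a factor of at most $2$. A code of positive rate has more than $(O(\log n))^n$ identities for large $n$. So two of its codewords $\bx,\bx'$ lie in the same interval in every coordinate. Then there are $\bh,\bh'\in[1,2]^n$ with $|h_tx_t-h'_tx'_t|\le2/n$ for all $t$. The two output distributions are within total variation distance $2/(\sigma\sqrt n)$. Hence the type~I error under $\bh$ and the type~II error under $\bh'$ sum to at least $1-o(1)$.
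\end{remark}

\section{Conclusion}\label{sec:conclusion}

For real stationary fading with a finite second moment, the DI capacity is determined by the blackout density and is the same with and without side information. It is achieved by codes that run in almost linear time and use nothing about the channel except the power constraint.

Our results are asymptotic. The rate of the construction converges slowly, with a gap of order $(\log\log n)^{-1/2}$, and our bounds on the errors decay more slowly than those of~\cite{CDBW1} for the AWGN channel. It would be useful to improve both. The complex-valued model, in which the memory of the phase should also affect the capacity without CSI, is not treated here. Neither is the upper bound for stationary fading with an infinite second moment.

\end{document}
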